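# Optimal Approximation Guarantees for Nonlinear Low-Rank Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a neural network layer can be approximated, as a function of Gaussian inputs, by an efficiently computable layer of rank $r$. Vodrahalli et al. (2022) introduced this problem, stated an exact algorithm for ReLU at constant rank, and left growing ranks and other activations open. To every Lipschitz activation $\sigma$ we associate an explicit constant $\alpha_\sigma$. One reweighted singular value decomposition attains approximation ratio $\alpha_\sigma$ at every rank, and under the Small-Set Expansion Hypothesis every smaller constant is NP-hard to attain. For ReLU, the algorithm is ordinary spectral initialization and $\alpha_\sigma\approx1.1938$. We also show that the earlier exact algorithm is incorrect, and that exact solution is NP-hard already at rank one. In its place we give a $(1+\epsilon)$-approximation scheme that runs in polynomial time whenever the rank or the number of discarded dimensions is constant.

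## 1 Introduction

The cost of training a deep network grows with the size of its weight matrices. One remedy is to store each matrix $W\in\mathbb R^{d\times m}$ as a product of two thin factors and to train the factors directly. The factors must then be initialized, and a natural aim is to imitate the full-rank layer they replace.

### 1.1 Initializing Low-Rank Factorized Networks

Spectral initialization (Khodak et al., 2021) truncates the singular value decomposition (SVD) of $W$. Vodrahalli et al. (2022) proposed to match the layer's outputs instead, by minimizing
$$\mathcal R(Y)=\mathbb E_{x\sim\mathcal N(0,I)}\big\|\sigma(Y^\top x)-\sigma(W^\top x)\big\|_2^2$$
over matrices $Y$ of rank $r$. They call this Nonlinear Low-Rank Approximation (NLRA). Their main theorem (Theorem 3.3 there) asserts that for ReLU an optimal column space is spanned by some $r$ left singular vectors of $W$, so that trying all $\binom dr$ subsets solves the problem. That assertion is false (Remark 3.4), so the constant-rank case needs a new solution too.

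Several other works take the nonlinearity into account. Zhang et al. (2015) minimize an empirical post-ReLU error through a relaxation. Zhang and Saab (2025) prove recovery guarantees under planted low-rank models. Weighting an SVD by derivatives is an existing idea, used by Hsu et al. (2022) and derived from a first-order expansion by Kalle et al. (2026). We know of no earlier worst-case ratio for such a method against the nonlinear optimum.

### 1.2 Low-Rank Approximation Theory

NLRA turns out to be subspace approximation with a loss that is neither convex nor concave in the squared distance. For distance-based losses, fixed-rank approximation schemes are due to Shyamalkumar and Varadarajan (2007) and Clarkson and Woodruff (2015). Feldman et al. (2013) reduce the dimension using leading singular vectors. Our scheme follows the same pattern of reducing the dimension and then enumerating. It needs an additional argument when $r$ is large and $d-r$ is small.

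The closest hardness result is that of Hardt and Moitra (2013), who reduce small-set expansion to robust subspace recovery using vectors supported on edges. We adapt this idea to stars with random signs. Our soundness analysis uses fourth moments, whose connection to expansion was developed by Barak et al. (2012). Our rank-one reduction builds on the link between $\ell_1$ principal components and Max-Cut (see McCoy and Tropp, 2011).

### 1.3 Contributions

We address two questions:

1. *How well can NLRA be solved in polynomial time, for a general activation and rank?*
2. *How much can nonlinear optimization gain over spectral initialization?*

We prove the following:

1. An $\alpha_\sigma$-approximation for **every rank and every Lipschitz activation**, with **matching hardness** under the Small-Set Expansion Hypothesis (Theorem 3.6). No other result uses this hypothesis, apart from its restatement in Corollary 3.7.
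2. A $(1+\epsilon)$-approximation scheme for ReLU that is fixed-parameter tractable in $r$, and polynomial for constant $d-r$ (Theorem 3.8).
3. NP-hardness for ReLU at every fixed rank, and NP-hardness of some constant ratio when the rank grows (Theorem 3.9).
4. The exact worst-case ratio of spectral initialization, and its asymptotic gap on spherical weights (Theorem 3.10 and Corollary 3.11).

### 1.4 Paper Outline

Section 2 defines $\alpha_\sigma$ and the main algorithm. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. Appendix A contains the full proofs.

## 2 Weighted Spectral Initialization

Throughout, $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and nonconstant, and $g,g_1,g_2,g_3$ are independent standard Gaussians. Zero columns of $W$ can be matched exactly, so we discard them. We write the remaining columns as $W_i=t_iu_i$ with $t_i>0$ and $\|u_i\|=1$. All projections are orthogonal, and $\|\cdot\|$ on matrices is the operator norm.

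**Definition 2.1 (Sensitivity and Loss Profile).** For $t>0$ and $s\in[0,1]$, let $a(t)=t^2\,\mathbb E\,\sigma'(tg)^2>0$ and
$$\ell_t(s)=\frac1{a(t)}\inf_{b_1,b_2\in\mathbb R}\mathbb E\Big(\sigma(b_1g_1+b_2g_2)-\sigma\big(t\sqrt{1-s}\,g_1+t\sqrt s\,g_3\big)\Big)^2 .$$

Thus $a(t)\ell_t(s)$ is the error left after refitting a neuron of norm $t$ that has lost a fraction $s$ of its squared norm.

**Definition 2.2 (Activation Constant).**
$$\alpha_\sigma=\sup_{t>0,\ 0<s\le1}\frac{s}{\ell_t(s)}\in[1,\infty].$$

Put $a_i=a(t_i)$ and
$$A=\sum_i a_iu_iu_i^\top=\sum_i\mathbb E[\sigma'(t_ig)^2]\,W_iW_i^\top .$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, and let $\tau=\sum_{j>r}\lambda_j$.

> **Algorithm 1: Weighted Spectral Initialization**
>
> **Require:** $W$, $r$, $\sigma$.
> 1. Form $A$, and let $U\in\mathbb R^{d\times r}$ hold $r$ leading orthonormal eigenvectors.
> 2. **Return** the factors $U$ and $W^\top U$ of $\hat Y=UU^\top W$.

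For ReLU, $A=WW^\top/2$, so $\hat Y$ is the truncated SVD $Y_{\rm SVD}$. In general we take the $m$ one-dimensional integrals $a_i$ as given. A relative error $\epsilon$ in them costs a factor $(1+\epsilon)/(1-\epsilon)$ in the guarantee. Running times count arithmetic operations, with eigendecomposition and elementary functions available as primitives.

## 3 Approximability of Nonlinear Low-Rank Approximation

**Problem 3.1 (NLRA).** Given $W$ and $1\le r<d$, let $\mathrm{opt}=\inf\{\mathcal R(Y):\operatorname{rank}Y\le r\}$. A *$c$-approximation* is a matrix $\hat Y$ of rank at most $r$ with $\mathcal R(\hat Y)\le c\cdot\mathrm{opt}$.

### 3.1 Characterizing the Optimum

For a projection $Q$ onto the discarded directions, define
$$s_i(Q)=\|Qu_i\|^2,\qquad F(Q)=\sum_i a_i\,\ell_{t_i}(s_i(Q)).$$

**Definition 3.2 (Arc-Cosine Kernel; Cho and Saul, 2009).** Let
$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$
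For ReLU and vectors $y,w$ whose angle has cosine $\rho$, one has $\mathbb E\,\sigma(y^\top x)\sigma(w^\top x)=\frac12\|y\|\|w\|\kappa(\rho)$.

**Proposition 3.3 (Subspace Form).** *Let $Q$ be a projection of rank $d-r$. Then $\inf\{\mathcal R(Y):QY=0\}\ge F(Q)$, with equality if $r\ge2$ or $\sigma$ is ReLU. For ReLU, $a(t)=t^2/2$ and*
$$\ell_t(s)=\ell(s):=1-\kappa(\sqrt{1-s})^2 .$$
*In that case the infimum is attained by the matrix $Y(Q)$ whose $i$th column has length $t_i\kappa(\sqrt{1-s_i(Q)})$ and direction $(I-Q)u_i$. If that vector is zero, any direction in $\ker Q$ will do.*

The ReLU rescaling formula is due to Vodrahalli et al. (2022). Their proof goes on to take the left singular basis of $Y$ equal to that of $W$, and this is the step that fails.

**Remark 3.4 (A Counterexample).** Take ReLU with $d=2$ and $r=1$. Let $W$ consist of $21$ copies of $e_1$ and $20$ copies of $e_2$. Its left singular directions are the two axes, and the better one costs $10\,\ell(1)=10(1-\pi^{-2})>8.98$. The diagonal line costs
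$$\tfrac{41}2\,\ell(\tfrac12)=\tfrac{41}2\Big(1-\tfrac12\big(\tfrac34+\tfrac1\pi\big)^2\Big)<8.81 .$$

### 3.2 An Optimal Polynomial-Time Algorithm for Every Activation

For a vertex set $S$ in a $D$-regular graph, let $\Phi(S)$ be the number of edges leaving $S$, divided by $D|S|$.

**Hypothesis 3.5 (Small-Set Expansion; Raghavendra and Steurer, 2010).** For every $\eta>0$ there is $\delta>0$ such that, given a regular graph on $n$ vertices, it is NP-hard to distinguish these cases:

- **Yes:** some set $S$ of $\delta n$ vertices has $\Phi(S)\le\eta$.
- **No:** every set $S$ of $\delta n$ vertices has $\Phi(S)\ge1-\eta$.

**Theorem 3.6 (Main Theorem).** *Let $\sigma$ be Lipschitz and nonconstant.*

*(a) If $\alpha_\sigma<\infty$, then for all $W$ and $r$ the output of Algorithm 1 satisfies*
$$\mathcal R(\hat Y)\le\tau\le\alpha_\sigma\cdot\mathrm{opt}.$$

*(b) Under Hypothesis 3.5, computing a $c$-approximation is NP-hard for every constant $1\le c<\alpha_\sigma$. This holds even when all columns have the same norm and $WW^\top$ is a multiple of the identity.*

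*Proof sketch.* A Gaussian inequality shows that projecting a neuron costs at most its linearized loss $a_is_i$. By the definition of $\alpha_\sigma$, no refitting brings the cost below $a_is_i/\alpha_\sigma$. This gives (a).

For (b), we build instances on which all subspaces have the same linearized loss. A non-expanding set lets us concentrate that loss on neurons with $s_i=s_0$, where $s_0$ nearly attains the supremum in Definition 2.2. In an expander, every subspace spreads the loss over neurons with tiny $s_i$, and there linearization is asymptotically exact. See Appendix A.3.

**Corollary 3.7 (Common Activations).**

*(a) For ReLU,*
$$\alpha_\sigma=\max_{0<\theta\le\pi/2}\frac{\pi^2\sin^2\theta}{\pi^2-(\sin\theta+(\pi-\theta)\cos\theta)^2}\approx1.1938 .$$

*(b) For Swish, GELU and softplus, $\alpha_\sigma<2.6$.*

*(c) For bounded activations such as $\tanh$, $\alpha_\sigma=\infty$. Under Hypothesis 3.5, every constant ratio is then NP-hard.*

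The decimal in (a) is a numerical evaluation, with the maximum near $\theta=1.12$. No proof relies on it.

### 3.3 An Approximation Scheme for the ReLU Activation

The count $\binom dr$ is polynomial in $d$ exactly when $r$ or $d-r$ is bounded. In both regimes we can come arbitrarily close to the optimum.

**Theorem 3.8 (Approximation Scheme).** *For ReLU and $0<\epsilon\le1/2$, a $(1+\epsilon)$-approximation can be computed deterministically in time $2^{\operatorname{poly}(r/\epsilon)}\operatorname{poly}(d,m)$. One can also be computed in time $m^{\operatorname{poly}((d-r)/\epsilon)}\operatorname{poly}(d)$.*

Below, $P_{\mathcal S}$ is the projection onto $\mathcal S$. Nets of subspaces use the distance $\|P_{\mathcal S}-P_{\mathcal S'}\|$.

> **Algorithm 2: ReLU Subspace Search**
>
> **Require:** $W$, $r$, $\epsilon$, and either *rank mode* ($k=r$) or *corank mode* ($k=d-r$).
> 1. If $\tau=0$, return $W$. Set $\zeta=\epsilon^6$, $\Lambda=2\tau/\zeta^2$ and $N=\lceil k^2/\zeta^4\rceil$.
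> 2. Let $H$ be the spectral projection of $A$ for $(\Lambda,\infty)$. Partition $[0,\Lambda]$ into $\lceil2k/\epsilon^{13}\rceil$ intervals of length at most $\epsilon\tau/k$, with spectral projections $G_j$.
> 3. In rank mode, let $\mathcal E$ be the span of the top $\min(d,r+N)$ eigenvectors. In corank mode, let $\mathcal E$ range over all spans of at most $N$ columns of $W$.
> 4. For each $\mathcal E$, choose $\mathcal V_j$ with $G_j\mathcal E\subseteq\mathcal V_j\subseteq\operatorname{range}G_j$, of dimension $\min(\operatorname{rank}G_j,\ \dim G_j\mathcal E+k)$. Put $\mathcal V=\bigoplus_j\mathcal V_j$.
> 5. For each $\mathcal V$, let $\mathcal S$ range over a $\zeta^3/k$-net of its subspaces of dimension $r-\operatorname{rank}H$ (rank mode) or $k$ (corank mode). Form the candidate $Q(\mathcal S)=I-H-P_{\mathcal S}$ or $Q(\mathcal S)=P_{\mathcal S}$, respectively.
> 6. **Return** $Y(Q)$ for a candidate $Q$ minimizing $F$.

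Unless P = NP, the dependence on $1/\epsilon$ cannot be made polynomial, and the restriction on the rank cannot be dropped.

**Theorem 3.9 (NP-Hardness).** *For ReLU, the following hold for full-rank matrices with $m>d$ and polynomially bounded integer entries.*

*(a) For every fixed $r\ge1$, it is NP-hard to find $\hat Y$ of rank at most $r$ with $\mathcal R(\hat Y)\le(1+1/m)\,\mathrm{opt}+1$.*

*(b) There is $\epsilon_0>0$ such that computing a $(1+\epsilon_0)$-approximation is NP-hard when $r$ is part of the input.*

### 3.4 The Exact Gap: Frobenius Approximation vs. NLRA

**Theorem 3.10 (Exact Suboptimality of SVD).** *For every $1\le c<\alpha_\sigma$ there are a rank $r$ and a matrix $W$, with equal column norms and distinct singular values, such that the following holds. Every $Y$ whose columns lie in the span of some $r$ left singular vectors of $W$ has $\mathcal R(Y)>c\cdot\mathrm{opt}$.*

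For ReLU, the worst-case ratio of spectral initialization is therefore exactly $\alpha_\sigma$. Searching all $\binom dr$ subsets and rescaling the columns does not improve it.

For random weights, Vodrahalli et al. (2022, Corollary 3.7) give a lower bound on the gap when $r\gg\log m$ and $\sqrt{r/d}<2/\pi$. We obtain an asymptotic formula with no restriction on $r$.

**Corollary 3.11 (Spherical Weights).** *Take ReLU, let the $m\ge d$ columns be independent uniform unit vectors, and put $\rho_0=\sqrt{r/d}$. Then*
$$\mathbb E\left|\frac{\mathcal R(Y_{\rm SVD})-\mathrm{opt}}m-\frac{(\kappa(\rho_0)-\rho_0)^2}2\right|=O\Big(\frac1{\sqrt d}+\sqrt{\frac rm}\Big).$$
*The same bound holds for $\mathbb E\max_Q(F(Q)-\mathrm{opt})/m$, where $Q$ ranges over projections of rank $d-r$.*

## 4 Discussion

Corollary 3.11 locates the gain from nonlinear initialization on wide random ReLU layers. Up to an error $o(m)$, all of it comes from rescaling the columns, and the choice of subspace is immaterial.

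Theorem 3.6 has two variants with the same proof. If column norms are restricted to a nondegenerate interval, the threshold is the supremum of Definition 2.2 over that interval. The hardness also persists when $r/d$ is arbitrarily small (see the end of Appendix A.3).

All our results concern the layerwise objective. They make no claim about accuracy after training.

## 5 Conclusion

Under the Small-Set Expansion Hypothesis, one weighted SVD attains the best constant ratio that polynomial time allows for NLRA, whatever the Lipschitz activation. For ReLU, every ratio above one is attainable when the rank or corank is fixed. It remains open to 1) prove the sharp threshold assuming only P ≠ NP; 2) extend it to non-Gaussian inputs; and 3) approximate several layers jointly.

## Appendix A: Proofs

### A.1 Gaussian and Hermite Analysis

We use standard facts about the orthonormal Hermite basis (O'Donnell, 2014, Chapter 11). If a Lipschitz function $f$ has coefficients $c_j$, then $c_1=\mathbb Ef'(g)$ and $\sum_jjc_j^2=\mathbb Ef'(g)^2$. Moreover, $\mathbb E[f(\rho g_1+\sqrt{1-\rho^2}\,g_3)\mid g_1]$ has coefficients $\rho^jc_j$.

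**Lemma A.1 (Projection Inequality).** *Let $f$ be Lipschitz, and let $X\sim\mathcal N(0,1-s)$ and $Z\sim\mathcal N(0,s)$ be independent. Then*
$$\mathbb E(f(X+Z)-f(X))^2\le s\,\mathbb Ef'(g)^2 .$$

*Proof.* Assume $s>0$, and let $\Gamma(y)=\int_0^yf'(z)^2\,dz$, which is Lipschitz. For either sign of $Z$, Cauchy–Schwarz gives
$$(f(X+Z)-f(X))^2\le Z\,\big(\Gamma(X+Z)-\Gamma(X)\big).$$
By independence, $\mathbb E\,Z\Gamma(X)=0$. Gaussian integration by parts gives $\mathbb E\,Z\Gamma(X+Z)=s\,\mathbb Ef'(X+Z)^2$. ∎

**Lemma A.2 (Loss Profile).** *Let $c_j$ be the Hermite coefficients of $y\mapsto\sigma(ty)$. Then*
$$s\operatorname{Var}\sigma(tg)\le\sum_{j\ge1}c_j^2\big(1-(1-s)^j\big)\le a(t)\ell_t(s)\le a(t)\,s. \tag{1}$$
*For each $t$, $\ell_t(s)/s\to1$ as $s\to0$. The map $(t,s)\mapsto\ell_t(s)$ is continuous.*

*Proof.* The first inequality holds term by term. The sum is the error of the conditional expectation given $(g_1,g_2)$, and no function of $(g_1,g_2)$ does better. For the last inequality, take $b_1=t\sqrt{1-s}$ and $b_2=0$, and apply Lemma A.1.

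The ratio $(1-(1-s)^j)/s$ is at most $j$ and tends to $j$. Since $\sum_j jc_j^2=a(t)$, dominated convergence gives the limit.

The function $a(t)=t\int\sigma'(y)^2\varphi(y/t)\,dy$, with $\varphi$ the Gaussian density, is continuous. Finally, $\sqrt{a(t)\ell_t(s)}$ is the $L^2$ distance from a fixed set to a point that varies continuously with $(t,s)$. ∎

### A.2 Characterizing the Optimum

**Proof of Proposition 3.3.** The objective separates over columns. Write a column of $W$ as $t\sqrt{1-s}\,v+t\sqrt s\,v'$, with unit vectors $v\in\ker Q$ and $v'\in\operatorname{range}Q$. Any $y\in\ker Q$ equals $b_1v+y'$ with $y'\perp v,v'$. Its error is the expectation in Definition 2.1 with $b_2=\|y'\|$, which proves the inequality. If $r\ge2$, every pair with $b_2\ge0$ occurs. The sign of $b_2$ is irrelevant, so equality holds.

For ReLU, a vector of length $\beta$ at cosine $\rho$ to the column has error $\frac12(t^2+\beta^2)-t\beta\kappa(\rho)$. The function $\kappa$ takes values in $[0,1]$, and $\kappa'(\rho)=1-\arccos(\rho)/\pi\in[0,1]$. Since $\rho\le\sqrt{1-s}$, the minimum is $\frac{t^2}2(1-\kappa(\sqrt{1-s})^2)$. It is attained at $b_1=t\kappa(\sqrt{1-s})$ and $b_2=0$. ∎

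**Lemma A.3 (ReLU Profile).** *Let $\psi(s)=s-\ell(s)$.*

1. *$\frac23s\le\ell(s)\le s$ and $0\le\psi(s)\le s^{3/2}$.*
2. *Both $|\ell(s)-\ell(s')|$ and $|\psi(s)-\psi(s')|$ are at most $2\sqrt{|s-s'|}$.*
3. *$\ell(s)/s$ is strictly decreasing on some interval $(0,s_1]$.*

*Proof.* For ReLU, $\operatorname{Var}\sigma(tg)/a(t)=1-1/\pi>2/3$, so (1) gives the bounds on $\ell$. Put $s=\sin^2\theta$ and $\rho=\cos\theta$, with $0\le\theta\le\pi/2$. Then
$$\kappa(\rho)-\rho=\frac{\sin\theta-\theta\cos\theta}\pi\le\frac{\sin\theta\,(1-\cos\theta)}\pi\le\frac{s^{3/2}}\pi .$$
Hence $\psi=\kappa^2-\rho^2\le2s^{3/2}/\pi$.

As functions of $\rho$, both $\ell$ and $\psi$ have derivative at most $2$ in absolute value, and $|\rho-\rho'|\le\sqrt{|s-s'|}$. This proves the second claim.

For the third, $\ell(s)/s$ extends analytically in $\theta$ across $0$, with expansion $1-\frac2{3\pi}\theta+O(\theta^2)$. ∎

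### A.3 The Approximation Threshold

**Proof of Theorem 3.6(a).** Let $Q_0=I-UU^\top$. Apply Lemma A.1 to column $i$, with $f(y)=\sigma(t_iy)$, $X=x^\top UU^\top u_i$ and $Z=x^\top Q_0u_i$. Summing gives
$$\mathcal R(\hat Y)\le\sum_ia_is_i(Q_0)=\operatorname{tr}(AQ_0)=\tau .$$
Any $Y$ of rank at most $r$ is annihilated by some projection $Q$ of rank $d-r$. By Proposition 3.3, Definition 2.2 and Ky Fan's principle,
$$\alpha_\sigma\mathcal R(Y)\ge\alpha_\sigma F(Q)\ge\operatorname{tr}(AQ)\ge\tau.\qquad∎$$

**Proof of Theorem 3.6(b).**

*Constants.* By continuity, there are rationals $t>0$, $s_0\in(0,1)$ and $\gamma>0$ with
$$c\,\ell_t(s_0)/s_0\le1-4\gamma .$$
By Lemma A.2, there is a rational $\beta>0$ such that $\ell_t(s)\ge(1-\gamma)s$ for $s\le\beta$. Consequently
$$\ell_t(s)\ge(1-\gamma)s-s^2/\beta\qquad(0\le s\le1), \tag{2}$$
because the right side is negative for $s>\beta$.

Choose a perfect square $q$ such that $b=s_0q$ is an integer and $3/q\le\gamma\beta/2$. Then choose $\eta>0$ with $18\eta/s_0\le\gamma\beta/2$ and $2cb\eta\le\gamma$. Let $\delta$ be given by Hypothesis 3.5. All these constants depend only on $\sigma$ and $c$.

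*The instance.* Take a $D$-regular graph with vertex set $V$, where $|V|=n$ and $\delta n\ge2$ is an integer. Index coordinates by $V\times[q]$, so that $d=nq$. Draw a uniform vertex $v$, independent uniform neighbors $v_1,\dots,v_q$ of $v$, and independent uniform signs $\xi_1,\dots,\xi_q$. Form the unit vector
$$u=\frac1{\sqrt q}\sum_{j=1}^q\xi_j\,e_{(v_j,j)} .$$
The matrix $W$ has one column $tu$ for each of the $m=n(2D)^q$ outcomes. It is rational and of polynomial size, and $\mathbb E\,uu^\top=I/d$.

Set $k=b\delta n$, $r=d-k\ge2$ and $p=k/d=s_0\delta$. For a projection $Q$ of rank $k$, the random variable $s=u^\top Qu$ satisfies
$$\mathbb Es=p,\qquad F(Q)=m\,a(t)\,\mathbb E\,\ell_t(s).$$

Given a $c$-approximation $\hat Y$, compute any rational projection $Q$ of rank $k$ with $Q\hat Y=0$, and then compute $\mathbb Es^2$. We show that this number decides the graph instance. The reduction never has to evaluate $\sigma$.

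*Yes case.* Let $S$ be the non-expanding set, and let $Q_S$ project onto the coordinates $S\times[b]$. For this projection,
$$u^\top Q_Su=\tfrac1q\,|\{j\le b:v_j\in S\}|\le s_0 .$$
Each edge $(v,v_j)$ crosses the cut with probability at most $2\delta\eta$. Outside an event of probability $2b\delta\eta$, therefore, $u^\top Q_Su\in\{0,s_0\}$. It follows that
$$\mathbb E\,\ell_t(u^\top Q_Su)\le\frac{\ell_t(s_0)}{s_0}\,p+2b\delta\eta\,s_0\le\frac{(1-3\gamma)p}c .$$
By Proposition 3.3, $F(Q)\le\mathcal R(\hat Y)\le c\,F(Q_S)$. So the computed projection $Q$ has $\mathbb E\,\ell_t(s)\le(1-3\gamma)p$, and (2) gives
$$\mathbb Es^2\ge2\gamma\beta p. \tag{3}$$

*No case.* Let $T$ be the random-walk matrix of the graph, and let $\langle f,f'\rangle=\mathbb E_vf(v)f'(v)$. Every set $S$ of size $\delta n$ has $\langle1_S,T1_S\rangle\le\eta\delta$, and hence so does every smaller set.

Suppose $\delta n\le|S'|\le2\delta n$. A random $\delta n$-subset of $S'$ contains any given one or two of its vertices with probability at least $1/6$. Hence $\langle1_{S'},T1_{S'}\rangle\le6\eta\delta$. Taking unions, we get $\langle1_{S_1},T1_{S_2}\rangle\le6\eta\delta$ whenever $|S_1|,|S_2|\le\delta n$.

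The indicators of such sets are the vertices of the polytope $\{f\in[0,1]^V:\mathbb Ef\le\delta\}$, and $T$ maps this polytope into itself. By bilinearity, every $f$ in the polytope satisfies
$$\langle Tf,Tf\rangle=\langle f,T(Tf)\rangle\le6\eta\delta. \tag{4}$$

Now let $Q$ be any projection of rank $k$. Put $f_j(v)=Q_{(v,j),(v,j)}\in[0,1]$ and $f=\frac1q\sum_jf_j$, so that $\mathbb Ef=p\le\delta$. For fixed $v_1,\dots,v_q$ we have $s=\xi^\top M\xi$, where $qM$ is a principal submatrix of $Q$. As $M\succeq0$,
$$\mathbb E_\xi s^2=(\operatorname{tr}M)^2+2\sum_{j\ne l}M_{jl}^2\le3(\operatorname{tr}M)^2 .$$
Conditionally on $v$, the trace $\operatorname{tr}M=\frac1q\sum_jf_j(v_j)$ is an average of independent variables in $[0,1]$. Its mean is $Tf(v)$ and its variance is at most $Tf(v)/q$. By (4),
$$\mathbb Es^2\le3\Big(6\eta\delta+\frac pq\Big)=\Big(\frac{18\eta}{s_0}+\frac3q\Big)p\le\gamma\beta p .$$
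Together with (3), this separates the two cases. ∎

To make $r/d$ small, append zero rows to $W$ and keep $r$ unchanged. The original rows of $\hat Y$ have rank at most $r$, so $Q$ can still be chosen of rank $k$ inside the original coordinates. The rest of the proof is the same.

**Proof of Corollary 3.7.** Part (a) is Proposition 3.3 with $s=\sin^2\theta$.

For (b), inequality (1) gives $a(t)\ell_t(s)\ge c_1^2s$. Hence
$$\alpha_\sigma\le\sup_t\frac{\mathbb E\,\sigma'(tg)^2}{(\mathbb E\,\sigma'(tg))^2}.$$
Each listed activation satisfies $\sigma(y)-\sigma(-y)=y$ and $\sigma'\le1.13$. So $\sigma'-\frac12$ is odd and bounded by $0.63$, which gives $\alpha_\sigma\le1+4(0.63)^2<2.6$.

For (c), the integral formula for $a(t)$ shows that $a(t)\to\infty$ as $t\to\infty$, whereas $a(t)\ell_t(1)\le4\|\sigma\|_\infty^2$. ∎

### A.4 The Approximation Scheme

**Lemma A.4 (Removing Directions).** *Let $Q,H$ be projections with $\|HQ\|\le\beta<1$. There is a projection $Q_1$ of the same rank as $Q$ such that*
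$$Q_1H=0,\qquad\|Q_1-Q\|\le\beta,\qquad Q_1\preceq(1-\beta^2)^{-1}(I-H)Q(I-H).$$

*Proof.* Write $Q=XX^\top$ with $X^\top X=I$, and put $Z=(I-H)X$. Then $Z^\top Z\succeq(1-\beta^2)I$. So $Q_1=Z(Z^\top Z)^{-1}Z^\top$ has the right rank and satisfies the first and third claims.

For projections of equal rank, $\|Q_1-Q\|$ and $\|(I-Q_1)X\|$ both equal the sine of the largest principal angle. Finally, $(I-Q_1)X=(I-Q_1)HX$ has norm at most $\beta$. ∎

**Proof of Theorem 3.8.** Assume $\tau>0$, and let $Q^*$ minimize $F$ among projections of rank $d-r$. Theorem 3.6(a) and Lemma A.3 give $\operatorname{tr}(AQ^*)\le2\tau$ and $\tau\le\frac32\mathrm{opt}$. It suffices to find a candidate of cost $F(Q^*)+O(\epsilon\tau)$, and then to rescale $\epsilon$ by an absolute constant.

*Step 1: isolating the nonlinear part.* Define
$$J=\{i:s_i(Q^*)\ge\epsilon^2\},\qquad B=\sum_{i\in J}a_iu_iu_i^\top,\qquad\omega=2\tau/\epsilon^2 .$$
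Then $\operatorname{tr}B\le\omega$. Let $\operatorname{dist}(Q,Q')=\sum_{i\in J}a_i|s_i(Q)-s_i(Q')|$.

We have $F(Q)=\operatorname{tr}(AQ)-\sum_ia_i\psi(s_i(Q))$. For $i\notin J$, use $\psi(s_i(Q))\ge0$ and $\psi(s_i(Q^*))\le\epsilon\,s_i(Q^*)$. For $i\in J$, use Lemma A.3(2) and Cauchy–Schwarz. This yields
$$F(Q)-F(Q^*)\le\operatorname{tr}A(Q-Q^*)+2\epsilon\tau+2\sqrt{\omega\operatorname{dist}(Q,Q^*)}. \tag{5}$$
We will reach a candidate from $Q^*$ in three moves. Each move raises $\operatorname{tr}(AQ)$ by at most $O(\epsilon\tau)$ and has $\operatorname{dist}$ at most $4\zeta\omega$. Since $\omega\sqrt\zeta=2\epsilon\tau$, inequality (5) then gives the required cost.

*Step 2: removing large eigenvalues.* From $\Lambda H\preceq A$ we get $\|HQ^*\|^2\le\operatorname{tr}(HQ^*)\le\zeta^2$. Let $Q_1$ be given by Lemma A.4. Then $\operatorname{dist}(Q_1,Q^*)\le\zeta\omega$. Since $(I-H)A(I-H)\preceq A$, we also have $\operatorname{tr}(AQ_1)\le(1-\zeta^2)^{-1}\operatorname{tr}(AQ^*)$.

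Because $Q_1H=0$, in either mode $Q_1=Q(\mathcal S)$ for a subspace $\mathcal S\subseteq\ker H$. This subspace has the dimension specified in line 5, which is at most $k$.

*Step 3: finding $\mathcal E$.* We claim that some space tried in line 3 satisfies
$$z^\top Bz\le\frac\omega{\sqrt N}\|z\|^2\quad\text{for all }z\perp\mathcal E. \tag{6}$$
In rank mode, either $\mathcal E=\mathbb R^d$, or (6) follows from $B\preceq A$ and $\lambda_{r+N+1}\le\tau/N$.

In corank mode we may assume $B\ne0$, and we use Maurey's sampling argument. Draw $N$ independent indices $i_l\in J$ with probabilities proportional to $a_i$, and put $\hat B=\frac{\operatorname{tr}B}N\sum_lu_{i_l}u_{i_l}^\top$. Then $\mathbb E\|B-\hat B\|_F^2\le\omega^2/N$. Fix a sample that meets this bound. Its span satisfies (6), because $\hat Bz=0$ for every $z$ orthogonal to it.

*Step 4: rotating into $\mathcal V$.* The space $G_j\mathcal E+G_j\mathcal S$ has dimension at most $\dim\mathcal V_j$. So some orthogonal map of $\operatorname{range}G_j$ fixes $G_j\mathcal E$ pointwise and sends $G_j\mathcal S$ into $\mathcal V_j$. Let $R$ be the direct sum of these maps and the identity on $\operatorname{range}H$. Then $R$ fixes $\mathcal E$ pointwise and $R\mathcal S\subseteq\mathcal V$. Put $Q_2=Q(R\mathcal S)$.

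On each $\operatorname{range}G_j$, the spectrum of $A$ lies in an interval of length at most $\epsilon\tau/k$. Hence $\|R^\top AR-A\|\le\epsilon\tau/k$, and $|\operatorname{tr}A(Q_2-Q_1)|\le\epsilon\tau$.

Let $(x_l)$ be an orthonormal basis of $\mathcal S$. Each $z_l=(R-I)x_l$ is orthogonal to $\mathcal E$ and has norm at most $2$. By (6),
$$\sum_{i\in J}a_i\|P_{\mathcal S}(R-I)^\top u_i\|^2=\sum_lz_l^\top Bz_l\le\frac{4k\omega}{\sqrt N}\le4\zeta^2\omega .$$
Also $|s_i(Q_2)-s_i(Q_1)|\le2\|P_{\mathcal S}(R-I)^\top u_i\|$. Cauchy–Schwarz now gives $\operatorname{dist}(Q_2,Q_1)\le4\zeta\omega$.

*Step 5: moving to the net.* Let $Q_3$ be the candidate given by a net point nearest to $R\mathcal S$. The difference $Q_3-Q_2$ has norm at most $\zeta^3/k$ and rank at most $2k$, and it is supported on $\ker H$. Thus $\operatorname{dist}(Q_3,Q_2)\le\zeta\omega$ and $|\operatorname{tr}A(Q_3-Q_2)|\le2\zeta^3\Lambda=4\zeta\tau$.

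*Running time.* We have $\dim\mathcal V=\operatorname{poly}(k/\epsilon)$. Placing the entries of a basis on a grid produces the net in time $2^{\operatorname{poly}(k/\epsilon)}$. Rank mode tries one space $\mathcal E$, and corank mode tries at most $(m+1)^N$. ∎

### A.5 NP-Hardness for ReLU

We use the following result of Berman and Karpinski (1999). For some $\gamma_0>0$, it is NP-hard to estimate the maximum cut size $\mathrm{MC}$ of an $n$-vertex $3$-regular graph within $\gamma_0n$.

The value $\mathcal R(\hat Y)$ can be computed to within $1$ in polynomial time from the kernel formula. It is therefore enough to prove hardness of estimating $\mathrm{opt}$.

**Lemma A.5 (Pinning Coordinates).** *Let $W$ be a nonzero integer matrix and $H$ a coordinate projection of rank at most $r$. Let $F_0$ be the minimum of $F(Q)$ over projections of rank $d-r$ with $QH=0$. Append a column $Ke_j$ for each coordinate $j$ of $H$, where $K\ge4\|W\|_F^5$. Then the new optimum lies in $[F_0-1,F_0]$.*

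*Proof.* The new columns cost nothing when $QH=0$, so the new optimum is at most $F_0\le\|W\|_F^2/2$. For an optimal $Q$, Lemma A.3(1) gives $\frac{K^2}3\operatorname{tr}(HQ)\le\|W\|_F^2/2$. Hence $\|HQ\|\le\beta:=2\|W\|_F/K<1$. Lemmas A.4 and A.3(2) yield
$$F_0\le F(Q_1)\le F(Q)+\|W\|_F^2\sqrt\beta\le F(Q)+1,$$
where $F$ counts only the original columns. ∎

To obtain full rank and $m>d$, multiply the final matrix by $d$ and append $I_d$. This multiplies the optimum by $d^2$ and then adds at most $d/2$, which does not affect the gaps below.

**Proof of Theorem 3.9(a).** First let $r=1$. Orient the edges of a $3$-regular graph, and let $b_v$ be the signed incidence vector of vertex $v$, indexed by edges. Then $\|b_v\|^2=3$ and
$$\max_{\|y\|\le1}\sum_v|b_v^\top y|=\max_{\xi\in\{\pm1\}^n}\Big\|\sum_v\xi_vb_v\Big\|=2\sqrt{\mathrm{MC}} .$$

Put $N=n^8$, and take the columns $(b_v,n^2e_j)$ for all vertices $v$ and all $j\in[N]$. Each has norm $t=\sqrt{n^4+3}$. If the unit vector $(y,z)$ spans $\ker Q$, the absolute cosines are $\rho_{vj}=|b_v^\top y+n^2z_j|/t$. Since $\frac1N\sum_j|z_j|\le n^{-4}$, we have, uniformly in $(y,z)$,
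$$\frac tN\sum_{v,j}\rho_{vj}=\sum_v|b_v^\top y|+O(1/n),\qquad\frac tN\sum_{v,j}\rho_{vj}^2\le\frac{2n(3+n^{-4})}t=O(1/n).$$
On $[0,1]$, $\kappa(\rho)^2=\pi^{-2}+\rho/\pi+O(\rho^2)$. Proposition 3.3 therefore gives
$$\mathrm{opt}=\frac{t^2nN}2(1-\pi^{-2})-\frac{tN}{2\pi}\Big(2\sqrt{\mathrm{MC}}+O(1/n)\Big).$$
Distinct possible values of $\sqrt{\mathrm{MC}}$ differ by $\Omega(n^{-1/2})$. So an estimate of $\mathrm{opt}$ with error $o(n^{9.5})$ determines $\mathrm{MC}$. The permitted error is $\mathrm{opt}/m+1=O(n^4)$.

For $r>1$, add $r-1$ new coordinates and pin them using Lemma A.5. The value $F_0$ is then the rank-one optimum above. ∎

**Proof of Theorem 3.9(b).** Take two disjoint copies of a $3$-regular graph, with $n$ vertices in total, so that some maximum cut is a bisection. Use one coordinate per vertex and one pinned coordinate $e_0$. Set $r=n/2+1$, so that $\operatorname{tr}Q=n/2$.

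Fix an integer $L$ with $b=1/(1+L^2)\le s_1$, where $s_1$ is from Lemma A.3(3). For each edge $uv$, include the column $e_u+e_v$, together with $M$ copies each of $e_u+Le_0$ and $e_v+Le_0$. The constant $M$ is chosen below.

Suppose $Qe_0=0$. Put $x_v=Q_{vv}$, and let $Z$ be the principal submatrix of $Q$ on $\{u,v\}$. The columns of edge $uv$ cost
$$\mu(x_u+x_v)+\phi(Z)+M\chi(Z),$$
where $\mu=\ell(1)/2+M\ell(b)/(2b)$ and
$$\phi(Z)=\ell\Big(\frac{x_u+x_v}2+Q_{uv}\Big)-\ell(1)\frac{x_u+x_v}2,\qquad\chi(Z)=\frac1{2b}\sum_{w\in\{u,v\}}\big(\ell(bx_w)-x_w\ell(b)\big).$$
By regularity, the terms involving $\mu$ sum to $3\mu n/2$.

On the compact set $\{0\preceq Z\preceq I\}$, the function $\chi$ is continuous and nonnegative. It vanishes only if $x_u,x_v\in\{0,1\}$, which forces $Q_{uv}=0$. At these four points,
$$\phi=-\Delta\,(x_u+x_v-2x_ux_v),\qquad\Delta=\tfrac12\ell(1)-\ell(\tfrac12)=\tfrac3{4\pi}-\tfrac7{32}>0 .$$
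By compactness, for each $\gamma>0$ there is a constant $M$ such that, on the whole set,
$$\phi+M\chi\ge-\Delta\,(x_u+x_v-2x_ux_v)-\gamma .$$
The sum of $x_u+x_v-2x_ux_v$ over edges is the expected size of a random cut, so it is at most $\mathrm{MC}$. Conversely, we may take $Q$ to be the coordinate projection onto one side of an optimal bisection. Hence
$$-\Delta\,\mathrm{MC}-\tfrac32\gamma n\le F_0-\tfrac32\mu n\le-\Delta\,\mathrm{MC}.$$
Take $\gamma=\Delta\gamma_0/3$. Since $F_0=O(n)$, Lemma A.5 shows that for a small enough constant $\epsilon_0$ and large $n$, a $(1+\epsilon_0)$-approximation estimates $\mathrm{MC}$ within $\gamma_0n$. ∎

### A.6 The Exact Gap

**Proof of Theorem 3.10.** By continuity, choose $t>0$, a power of two $q$, and an integer $0<k<q$ such that $c\,q\,\ell_t(k/q)<k$. By Lemma A.2, $d\,\ell_t(k/d)\to k$ as $d\to\infty$. Fix a power of two $d\ge2q$ with
$$d\,\ell_t(k/d)>c\,q\,\ell_t(k/q), \tag{7}$$
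and set $r=d-k\ge2$.

Let $U_0$ be a normalized $d\times d$ Hadamard matrix. Put $W=U_0\Sigma U_0^\top$, where $\Sigma$ is diagonal with distinct positive entries and $\operatorname{tr}\Sigma^2=dt^2$. Every column of $W$ has norm $t$. As $\Sigma\to tI$, we have $s_i(Q)\to Q_{ii}$ for each fixed $Q$.

There are finitely many projections onto $k$ columns of $U_0$. Each has constant diagonal $k/d$, so its cost tends to $a(t)\,d\,\ell_t(k/d)$.

Now take $k$ columns of a normalized $q\times q$ Hadamard matrix, padded with zeros. The projection onto them has $q$ diagonal entries equal to $k/q$ and the others zero. Its cost tends to $a(t)\,q\,\ell_t(k/q)$. For $\Sigma$ close enough to $tI$, the claim follows from (7) and Proposition 3.3. ∎

**Proof of Corollary 3.11.** For a projection $P=I-Q$ of rank $r$, put $\rho_i=\|Pu_i\|$. Let
$$\Xi=\sup_P\frac1m\sum_i|\rho_i-\rho_0| .$$
For fixed $P$, the variable $\rho_i^2$ has the $\mathrm{Beta}(\frac r2,\frac{d-r}2)$ distribution, with mean $\rho_0^2$ and variance at most $2r/d^2$. Also $\rho_0|\rho_i-\rho_0|\le|\rho_i^2-\rho_0^2|$. Symmetrization and the contraction principle (Vershynin, 2018, Chapter 6) give, with independent signs $\xi_i$,
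$$\rho_0\,\mathbb E\,\Xi\le\frac{\sqrt{2r}}d+\frac2m\,\mathbb E\sup_P\sum_i\xi_iu_i^\top Pu_i\le\frac{\sqrt{2r}}d+\frac{2r}m\,\mathbb E\Big\|\sum_i\xi_iu_iu_i^\top\Big\| .$$
For a unit vector $z$, the centered variables $\xi_i(u_i^\top z)^2$ have subexponential norm $O(1/d)$. Bernstein's inequality over a $\frac14$-net of the sphere, of size at most $9^d$, bounds the last expectation by $O(\sqrt{m/d})$. Thus
$$\mathbb E\,\Xi=O\big(d^{-1/2}+\sqrt{r/m}\big).$$

By Proposition 3.3, every $F(Q)/m$ lies within $\Xi$ of $\frac12(1-\kappa(\rho_0)^2)$. This proves the second claim. The error formula in the proof of that proposition also gives
$$\mathcal R(PW)-F(Q)=\tfrac12\sum_i(\kappa(\rho_i)-\rho_i)^2 .$$
Each term is Lipschitz in $\rho_i$ with an absolute constant. Taking $P$ to be the projection onto the top $r$ left singular vectors proves the first claim. ∎
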